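\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=red,citecolor=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\NC}{\mathsf{NC}}

\title{Solving Zero-Sum Games to High Accuracy Takes $n^{1/2-o(1)}$ Parallel Time Unless Every Iterated Computation Can Be Sped Up}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
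\maketitle

\begin{abstract}
In this work, we show that the $\sqrt{n}$ iterations of interior point methods cannot be polynomially improved, for zero-sum games or for linear programs, as long as inherently sequential computations exist. Our main result is an unconditional reduction, computable in polylogarithmic parallel time. For any fixed $\alpha>0$, it encodes $T$ iterations of an arbitrary Boolean circuit $f$ in a game with $n\le T^{2+\alpha}|f|^{\cO(1)}$ rows and $2n$ columns, so that every $n^{-2}$-approximate Nash equilibrium reveals the output bit. Hence, solving such games in parallel time $n^{1/2-\delta}$ with polynomially many processors would evaluate every $T$-fold iteration in parallel time $T^{1-\delta}|f|^{\cO(1)}$. Under the hypothesis that no such speed-up exists, the optimal exponent is exactly $1/2$.

The hard games belong to the class that Anagnostides and Penna solve through Alternating Projections. They have value zero, an equilibrium in which every action has at least $99\%$ of its uniform probability, and equal non-zero singular values. The same conditional bound holds for linear programs with $n$ non-zero coefficients, all equal to $\pm1$, at accuracy $n^{-2}$.
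\end{abstract}

\section{Introduction}

Computing a solution to the min-max problem
\begin{equation}
\label{eq:minmax}
\min_{\bx\in\Delta_n}\max_{\by\in\Delta_m}\bx^TA\by,
\end{equation}
where $\Delta_n$ and $\Delta_m$ are probability simplexes, is a basic task in Game Theory and Optimization. Without the simplex constraints the problem belongs to Linear Algebra: the equilibria are the null spaces of $A^T$ and $A$, and they can be found in polylogarithmic parallel time. It is natural to ask how many rounds of Linear Algebra the constraints cost.

Anagnostides and Penna \cite{AP} studied this question for games with value zero and an interior equilibrium. They proved that unconstrained Optimistic Gradient Descent/Ascent (OGDA) computes the orthogonal projection to the null spaces. Alternating it with the projection to the simplexes gives an $\epsilon$-approximate equilibrium in $\widetilde{\cO}(\log^2(1/\epsilon))$ iterations. This bound hides the spectrum of $A$ and an angle, which degrades in high dimensions and for equilibria near the boundary. One may hope that momentum, rescaling or a better preconditioner removes these factors, at least when there is an equilibrium deep inside the simplex.

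For $m=\cO(n)$, the benchmark that is free of such parameters is the $\cO(\sqrt n\log(n/\epsilon))$ iteration bound of interior point methods \cite{Ren,NN}. Each iteration solves a linear system, so inverse-polynomial accuracy is reached in parallel time $\widetilde{\cO}(\sqrt n)$; see \cite{GPST,LS}. Whether the exponent $1/2$ can be lowered is a long-standing question. We show that lowering it, by any parallel algorithm, would speed up every iterated computation.

\paragraph{Related Work}
Lee and Sidford \cite{LS} replaced the number of constraints under the square root by the rank. Smaller exponents are known for special programs, such as unit-capacity flows \cite{Mad}. Lower bounds have been proved for particular families of interior point methods \cite{TY,DNT,AGV}. They rely on the geometry of the path being followed and do not constrain other algorithms. Oracle lower bounds are known for parallel convex optimization \cite{Nem,BJLLS}, and the number of matrix-vector products needed to solve a game is an active subject \cite{KOS,DK}. Such models do not cover an algorithm that reads the whole matrix in one parallel step.

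For explicit instances, linear programming is $\mathsf P$-complete \cite{DLR}, even with positive data \cite{TX}. These reductions require exponentially small error, where the factor $\log(1/\epsilon)$ is itself polynomial, so they do not isolate the factor $\sqrt n$. Simulations that tolerate larger errors come from refereed games \cite{FK} and no-signaling proofs \cite{KRR14}. The closest work to ours is that of Kalai, Raz and Regev \cite{KRR16}, who used no-signaling proofs to show that approximating linear programs over a fixed polytope is $\mathsf P$-hard under quasi-polynomial reductions. A tight bound requires a reduction of nearly quadratic size, in the spirit of Condon's strict $\mathsf P$-completeness \cite{Con}. In the opposite direction, Feder, Megiddo and Plotkin \cite{FMP} used interior point methods to obtain a square-root parallel speed-up for stable matching.

\paragraph{Our Contributions}
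Let $f:\{0,1\}^k\to\{0,1\}^k$ be a Boolean circuit of size $|f|\ge \max\{k,2\}$, and let $f^T$ be its $T$-fold composition. Throughout, $T$ is given in unary and parallel algorithms have polynomially many processors. Our main theorem needs no assumption.

\begin{theorem}
\label{thm:main}
For every constant $\alpha>0$ there is an $\NC$ algorithm that maps $(f,s,T)$ to a rational matrix $A\in[-1,1]^{n\times 2n}$, with $n\le T^{2+\alpha}|f|^{\cO_\alpha(1)}$, such that:
\begin{enumerate}
\item[(i)] the game has value $0$, and an equilibrium in which $\by$ is uniform and $x_i\ge 0.99/n$ for all $i$;
\item[(ii)] all non-zero singular values of $A$ are equal to $\sqrt2$;
\item[(iii)] every $n^{-2}$-approximate Nash equilibrium has $x_1>x_2$ if the first bit of $f^T(s)$ is $1$, and $x_1<x_2$ otherwise.
\end{enumerate}
\end{theorem}

To deduce a lower bound we need a hypothesis, since all these games are solvable in polylogarithmic time if $\mathsf P=\NC$.

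\begin{hypothesis}
\label{hyp}
There is no $\delta>0$ for which $f^T(s)$ can be computed, for all $(f,s,T)$, in parallel time $T^{1-\delta}|f|^{\cO(1)}$ with $(T|f|)^{\cO(1)}$ processors.
\end{hypothesis}

This is stronger than $\mathsf P\ne\NC$. It is a worst-case form of the assumption behind time-lock puzzles and iterated sequential functions \cite{RSW,BBBF}. Its failure would give a polynomial speed-up for iterating any hash function, and for repeated squaring modulo an RSA integer.

\begin{theorem}
\label{thm:lower}
Assume Hypothesis \ref{hyp} and let $\delta>0$. None of the following problems can be solved in parallel time $\cO(n^{1/2-\delta})$ with polynomially many processors.
\begin{enumerate}
\item[(a)] Find an $n^{-2}$-approximate Nash equilibrium of an $n\times 2n$ game that satisfies (i) and (ii).
\item[(b)] Approximate within $n^{-3}$ the value of an $n\times2n$ game with $\cO(\log n)$-bit entries in $[-1,1]$.
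\item[(c)] Given linear equations and inequalities with at most $n$ non-zero coefficients, all $\pm1$, and right-hand sides in $\{0,1\}$, decide whether there is a solution with entries in $[-n,n]$ or every point violates some constraint by more than $n^{-2}$.
\end{enumerate}
\end{theorem}

Thus, under the hypothesis, interior point methods have the optimal exponent. The bound applies to the number of iterations of any method whose iterations run in polylogarithmic parallel time, which allows linear solves, projections and rescalings. By (ii), OGDA converges at a constant linear rate on the unconstrained version of our games \cite{AP}, and by (i) there is an equilibrium far from the boundary. So neither of the obstacles identified in \cite{AP} is needed for hardness. We make no claim about sequential running time.

\paragraph{Conditioning on Hashes}
In the textbook linear program for a circuit, the error of a fractional solution can double in every layer. Comparing hashes of the states lowers the growth to a factor $1+\delta$ per step, which protects a block of $M\le1/\delta$ steps. To go further, one must stop the error present at the start of a block from producing new error inside it. We therefore verify each part of the block conditionally on a hash of the block's initial state. This costs one copy of that part's program per hash value.

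The key point is that each of the $M$ parts uses a \emph{single} hash function, a different one for each part, with only $M$ values. A wrong initial state may collide with the true one, but only in a few parts. One level of this recursion multiplies the length of the computation by $M$ and the size of the program by $M^2$. The bound on the collisions must itself be provable by a small linear program, and Section \ref{sec:hash} constructs a hash family with this property.

The use of a code to control the growth of errors comes from \cite{FK,KRR14}, and local tables and conditioning are the tools of Sherali and Adams \cite{SA}. The nearly optimal certified hash family (Lemma \ref{lem:hash}) and the quadratic recursion (Proposition \ref{prop:rec}) are the contributions that give the exponent.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Nash equilibrium}
The row player minimizes in \eqref{eq:minmax}. A pair $(\bx,\by)$ is an $\epsilon$-approximate Nash equilibrium if neither player gains more than $\epsilon$ by deviating. In a game of value $0$, this implies $\max_j(A^T\bx)_j\le2\epsilon$.

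\paragraph{Parallel Algorithms}
We use the PRAM model with logarithmic word size. An $\NC$ algorithm runs in polylogarithmic time. Ranks, bases of kernels and images, and inverses of matrices over $\mathbb Q$ and $\F_2$ are computable in $\NC$ \cite{BGH,Mul}. Hence, so is the orthogonal projector onto a rational subspace.

\paragraph{Parameters}
Fix an integer constant $r\ge7$, the number of levels of the recursion. Let $\ell$ be an integer that is sufficiently large in terms of $r$, and set
\[
h=6r,\quad g=2^h,\quad q=2^{h^2},\quad \tau=h\ell,\quad w=2^\tau,\quad L=q^\ell=g^\tau,\quad M=q^\tau=L^{h},\quad D=M^r .
\]
We will use that $w\le L$, $L\ge12$, $L^{42}\le M$ and $M\le 2^w$. \emph{In every expression $M^{\cO(1)}$ the exponent is an absolute constant, independent of $r$.}

\paragraph{Computations}
A \emph{layered computation} has states $s_0,\dots,s_D\in\F_2^w$, and every bit of every state is the output of a \emph{gate}. The gates of $s_0$ are constants and have no inputs. Each gate of $s_{t+1}$ is a Boolean function of at most two bits of $s_t$. Let $\Omega=\F_2^{w(D+1)}$, let $\omega^*\in\Omega$ be the unique transcript that satisfies all gates, and let $b$ be the first bit of its last state.

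We think of $d=(d_0,\dots,d_D)\in\Omega$ as the difference between a transcript and $\omega^*$. We say that $d$ \emph{breaks} a gate if $d$ is $1$ at the output of the gate and $0$ at all of its inputs. In that case the transcript $\omega^*+d$ violates the gate.

\paragraph{Notation}
We write $[\cdot]$ for the indicator of a statement, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean norm. In inequalities, bits are read as the real numbers $0$ and $1$, and $|u|=\sum_ju_j$ is the Hamming weight. The mean $\Ex$ over $\Omega$ is uniform.

\section{Certified Hashing}
\label{sec:hash}

\subsection{Certificates}

A \emph{view} is a subspace $V$ of the linear forms on $\Omega$. Its \emph{cells} are the $|V|$ classes of vectors on which every form of $V$ is constant. A view \emph{sees} a gate if it contains the coordinate forms of the gate's output and inputs.

\begin{definition}
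A \emph{term} is a view $V$ together with a function $\varphi:\Omega\to\R$ that is constant on the cells of $V$, such that $\varphi(d)\ge0$ unless $d$ breaks a gate seen by $V$. For $F,G:\Omega\to\R$, a \emph{certificate} of $F\le G$ is a list of terms $(V_i,\varphi_i)$ with
\[
G-F=\sum_i\varphi_i\quad\text{on all of }\Omega .
\]
Its \emph{size} is $\sum_i|V_i|$ and its \emph{mass} is $\sum_i\Ex|\varphi_i|$. We write $F\preceq G$ if there is a certificate whose size and mass are $M^{\cO(1)}$.
\end{definition}

The size will control the number of actions of the game, and the mass will control the accuracy. We use three rules.
\begin{enumerate}
\item Certificates can be added, which adds sizes and masses. They can be multiplied by a constant $\lambda\ge0$, which keeps the size and scales the mass by $\lambda$.
\item A certificate can be multiplied by a function $\psi:\Omega\to[0,1]$ that is constant on the cells of a view $U$. Each $V_i$ becomes $V_i+U$, so the size grows by a factor of at most $|U|$. The mass does not grow.
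\item Consequently, $\preceq$ is preserved under multiplication by an average of $M^{\cO(1)}$ such functions with views of size $M^{\cO(1)}$. In particular, a product of an absolutely bounded number of such averages is $\succeq0$.
\end{enumerate}

\subsection{The Hash Family}

In the rest of this section $u\in\F_2^w$ stands for one of the blocks $d_t$. All views involve only that block, and all terms are non-negative everywhere.

\begin{lemma}
\label{lem:hash}
There are $M$ linear maps $H_c:\F_2^w\to\F_q^\tau$, indexed by $c\in\F_q^\tau$, such that the functions $Z_c(u)=[H_cu=0]$ satisfy, for every coordinate $j$,
\begin{equation}
\label{eq:hash}
\sum_cZ_c(u)\,u_j\preceq L^4u_j .
\end{equation}
The maps and the views of these certificates can be listed in parallel time $\log^{\cO(1)}M$ with polynomially many processors in $M$.
\end{lemma}

Here linearity is over $\F_2$. Each $Z_c$ has a view of size at most $M$, and a non-zero $u$ is mapped to zero by at most $L^4=M^{4/h}$ of the maps. Reed--Solomon codes have these two properties as well; the content of the lemma is the small certificate.

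\begin{proof}[Sketch of proof]
We place the bits of $u$ in registers and repeatedly replace a constant-size group of registers by the value of the corresponding polynomial at a fresh point. A non-zero group may evaluate to zero, so we keep its other coefficients with a lower priority. A register is discarded only after it has lost priority in almost every round. Few registers survive, and a non-zero input is lost only if almost every evaluation point is a root. This argument inspects just $\cO(\log M)$ bits at a time. The full proof is in Appendix \ref{app:hash}.
\end{proof}

\subsection{An Approximate Equality Test}

We define
\[
E(u)=\Big(\frac1M\sum_cZ_c(u)\Big)^5,\qquad N(u)=1-E(u).
\]
These approximate $[u=0]$ and $[u\ne0]$. Each is an average of $M^5$ indicators with views of size at most $M^5$, so rule 3 applies to both.

\begin{lemma}
\label{lem:eq}
For every $c$ and $j$, as functions of $u$:
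\begin{enumerate}
\item[(a)] $1-Z_c\preceq|u|$ and $N\preceq|u|$;
\item[(b)] $u_j\preceq2N$;
\item[(c)] each of $wE|u|$, $E(1-Z_c)$ and $EN$ is $\preceq M^{-3}N$;
\item[(d)] $\sum_cZ_cN\preceq2L^5N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $H$ be a linear map with at most $M^5$ values, and let $u^{(j)}$ be $u$ with the coordinates after $j$ set to zero. Then $[Hu^{(j)}\ne0]\le[Hu^{(j-1)}\ne0]+u_j$. The difference of the two sides depends only on $(Hu^{(j-1)},u_j)$, so it is a single term. Summing over $j$ gives $[Hu\ne0]\preceq|u|$. Both $1-Z_c$ and $N$ are averages of such indicators.

(b) Five applications of \eqref{eq:hash}, multiplied by suitable powers of $M^{-1}\sum_cZ_c$, give
\begin{equation}
\label{eq:Eu}
Eu_j\preceq(L^4/M)^5u_j\preceq M^{-4}u_j .
\end{equation}
Hence $u_j=Eu_j+Nu_j\preceq u_j/2+N$, which is the claim.

(c) By \eqref{eq:Eu} and (b), $wE|u|\preceq wM^{-4}|u|\preceq2w^2M^{-4}N\preceq M^{-3}N$. The other two functions are $\preceq E|u|$ by (a).

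(d) By (a), \eqref{eq:hash} and (b), $\sum_cZ_cN\preceq\sum_cZ_c|u|\preceq L^4|u|\preceq2wL^4N\preceq 2L^5N$.
\end{proof}

\section{Certifying a Computation in Nearly Quadratic Size}
\label{sec:rec}

The next proposition is the core of the paper. Informally, it says that the new error created during $M^i$ steps is a small fraction of the error present at their start.

\begin{proposition}
\label{prop:rec}
There is an absolute constant $C$ with the following property. Let $0\le i\le r$, $\delta_i=L^{6i}M^{-2}$ and $0\le a\le D-M^i$. Then
\begin{equation}
\label{eq:block}
E(d_a)\,N(d_{a+M^i})\le\delta_i\,N(d_a)
\end{equation}
has a certificate of size at most $(i+1)M^{2i+C}$ and mass at most $(i+1)L^{6i}M^{C}$, whose views involve only $d_a,\dots,d_{a+M^i}$.
\end{proposition}

\begin{proof}
We use induction on $i$. For each gate of $s_{a+1}$, the sum of the bits of $d$ at its inputs minus the bit at its output is a term, since it is negative only when $d$ breaks the gate. Hence $|d_{a+1}|\preceq w|d_a|$. By Lemma \ref{lem:eq}(a) and (c),
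\[
E(d_a)N(d_{a+1})\preceq wE(d_a)|d_a|\preceq M^{-3}N(d_a)\preceq\delta_0N(d_a),
\]
which settles $i=0$.

Assume the claim for some $i<r$ and write $\delta=\delta_i$. Since $L^{6r}=M$, we have $\delta\le1/M$. Split the interval from $a$ to $a+M^{i+1}$ into $M$ parts, and set
\[
E_k=E(d_{a+kM^i}),\qquad N_k=1-E_k\qquad(0\le k\le M).
\]
Number the hash functions from $0$ to $M-1$ and write $Z_k=Z_k(d_a)$. Thus part $k$ is assigned the $k$-th hash of the \emph{initial} state. Let $X_k=E_kN_{k+1}$.

\emph{The recursive step.} The induction hypothesis gives a certificate of $X_k\le\delta N_k$. Multiplying it by $Z_k$ gives a certificate of
\begin{equation}
\label{eq:cond}
Z_kX_k\le\delta Z_kN_k .
\end{equation}
This is the only use of the induction hypothesis.

\emph{Joining the parts.} We also have
\begin{align}
E_0N_{k+1}&\preceq E_0N_k+E_0X_k,\label{eq:j1}\\
E_0X_k&\preceq Z_kX_k+E_0(1-Z_k),\label{eq:j2}\\
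Z_kN_k&\preceq E_0N_k+Z_kN_0.\label{eq:j3}
\end{align}
Indeed, the right side minus the left side equals, respectively,
\[
E_0N_kE_{k+1},\qquad
N_0Z_kX_k+E_0(1-Z_k)(N_k+E_kE_{k+1}),\qquad
E_0N_k(1-Z_k)+Z_kN_0E_k,
\]
and rule 3 applies to each product. Moreover, $E_0(1-Z_k)\preceq M^{-3}N_0$ by Lemma \ref{lem:eq}(c). Chaining \eqref{eq:j1}, \eqref{eq:j2}, \eqref{eq:cond} and \eqref{eq:j3}, we obtain a certificate of
\[
E_0N_{k+1}\le(1+\delta)E_0N_k+(\delta Z_k+M^{-3})N_0 .
\]
Multiply it by $\lambda_k=(1+\delta)^{M-1-k}\le3$ and sum over $0\le k<M$. The sum telescopes to a certificate of
\[
E_0N_M\le(1+\delta)^ME_0N_0+\sum_{k<M}\lambda_k(\delta Z_k+M^{-3})N_0 .
\]
By Lemma \ref{lem:eq}(c) and (d), the right side is
\[
\preceq3\big(M^{-3}+2L^5\delta+M^{-2}\big)N_0\preceq L^6\delta N_0=\delta_{i+1}N_0,
\]
where we used $\delta\ge M^{-2}$ and $L\ge12$. This certifies \eqref{eq:block} for $i+1$.

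\emph{Size.} Apart from \eqref{eq:cond}, we added $\cO(M)$ relations $\preceq$ with bounded multipliers. Their total size and mass are at most $M^C$ for a large enough absolute constant $C$. Each of the $M$ certificates \eqref{eq:cond} is used once, and multiplication by $Z_k$ increases its size by a factor of at most $M$. The total size is therefore at most
\[
M^2\cdot(i+1)M^{2i+C}+M^C\le(i+2)M^{2(i+1)+C}.
\]

\emph{Mass.} For $k\ge1$, the certificate of part $k$ does not involve $d_a$. By independence, multiplication by $Z_k$ scales its mass by exactly $\Ex Z_k$. For $k=0$ the mass does not grow. By Lemma \ref{lem:hash}, $\sum_k\Ex Z_k\le L^4+M2^{-w}\le L^4+1$. The total mass is therefore at most
\[
3(L^4+2)(i+1)L^{6i}M^C+M^C\le(i+2)L^{6(i+1)}M^C.\qedhere
\]
\end{proof}

\begin{corollary}
\label{cor:cert}
Let $d_{D,1}$ be the first bit of $d_D$. The inequality $d_{D,1}\le0$ has a certificate of size $M^{2r+\cO(1)}$ and mass $M^{\cO(1)}$. Its views can be listed in $\NC$.
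\end{corollary}

\begin{proof}
By Lemma \ref{lem:eq}(b), $d_{D,1}\preceq2N(d_D)\preceq2E(d_0)N(d_D)+2N(d_0)$. Proposition \ref{prop:rec} with $i=r$ bounds this by $4N(d_0)$, with the stated size and mass, because $L^{6r}=M$. Next, $N(d_0)\preceq|d_0|$. Finally $|d_0|\preceq0$: the gates of $s_0$ have no inputs, so the negative of each bit of $d_0$ is a term.

Every view is a sum of $\cO(r)$ explicitly indexed views, each coming from a gate, a coordinate, a hash function (possibly applied to a prefix), or Lemma \ref{lem:hash}. All of them can be formed in parallel.
\end{proof}

\paragraph{Remark}
The following heuristic, which is not used in the proofs, explains the exponent. If part $k$ is conditioned on a hash with $Q_k$ values, a random wrong state passes it with probability at least $1/Q_k$. Keeping $\sum_k1/Q_k$ bounded forces $\sum_kQ_k=\Omega(M^2)$, by the Cauchy--Schwarz inequality. So the recursion stops exactly at the bound achieved by interior point methods.

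\section{Reduction to Games with an Interior Equilibrium}
\label{sec:game}

\subsection{The Linear Program}

Let $(V_i,\varphi_i)_{i\ge1}$ be the certificate of Corollary \ref{cor:cert}, and let the integer $W=M^{\cO(1)}$ bound its mass. Add the view $V_0$ spanned by the first bit of the last state, and name its two cells $0$ and $1$ by the value of that bit. Let $n_0=\sum_{i\ge0}|V_i|$.

We now regard cells as sets of transcripts. A cell of $V_i$ is \emph{forbidden} if its transcripts violate a gate seen by $V_i$. Introduce one real variable $z_v$ for each linear form $v\in\bigcup_iV_i$, shared by all views that contain $v$. For each cell $\Gamma$ of $V_i$, define
\begin{equation}
\label{eq:table}
\xi_{i,\Gamma}=\sum_{v\in V_i}(-1)^{v(\Gamma)}z_v .
\end{equation}
This gives a linear map $z\mapsto\xi\in\R^{n_0}$. If $z_0$ denotes the variable of the zero form, then
\begin{equation}
\label{eq:sums}
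\sum_\Gamma\xi_{i,\Gamma}=|V_i|z_0\quad\text{for every }i,\qquad\text{and in particular}\quad\xi_{0,0}+\xi_{0,1}=2z_0 .
\end{equation}
The choice $z_v=(-1)^{v(\omega^*)}$ gives the vector $\xi^*_{i,\Gamma}=|V_i|\,[\omega^*\in\Gamma]$. It is non-negative, vanishes on forbidden cells, and has $z_0=1$ and $\xi^*_{0,1-b}=0$.

\begin{lemma}
\label{lem:sound}
Let $\eta\ge0$ and let $\xi$ be of the form \eqref{eq:table}. Suppose that $\xi_{i,\Gamma}\ge-\eta$ for all cells and $\xi_{i,\Gamma}\le\eta$ for all forbidden cells. Then $\xi_{0,1-b}\le2W\eta$.
\end{lemma}

\begin{proof}
Distinct characters $\omega\mapsto(-1)^{v(\omega)}$ are linearly independent. So there is a linear functional $\widetilde{\Ex}$ on the functions $\Omega\to\R$ that takes the value $z_v$ on the character of each $v\in\bigcup_iV_i$. The indicator of a cell $\Gamma$ of $V_i$ is $|V_i|^{-1}\sum_{v\in V_i}(-1)^{v(\Gamma)}(-1)^{v(\omega)}$, and hence $\widetilde{\Ex}$ maps it to $\xi_{i,\Gamma}/|V_i|$.

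Substitute $d=\omega+\omega^*$ in the identity $-d_{D,1}=\sum_{i\ge1}\varphi_i(d)$ and apply $\widetilde{\Ex}$. We get
\[
-\tfrac12\,\xi_{0,1-b}=\sum_{i\ge1}\sum_\Gamma\mu_{i,\Gamma}\,\xi_{i,\Gamma},
\qquad\mu_{i,\Gamma}=\frac{\varphi_i(\Gamma+\omega^*)}{|V_i|}.
\]
The sum of all $|\mu_{i,\Gamma}|$ is the mass, which is at most $W$. If $\mu_{i,\Gamma}<0$, then the vectors of $\Gamma+\omega^*$ break a gate seen by $V_i$, so $\Gamma$ is forbidden. Thus every summand is at least $-\eta|\mu_{i,\Gamma}|$, and the lemma follows.
\end{proof}

\subsection{The Game}

Let $\cL\subseteq\R^{n_0}$ be the subspace of vectors of the form \eqref{eq:table} that vanish on all forbidden cells. By \eqref{eq:sums}, $z_0$ is a linear function of $\xi\in\cL$. Set
\[
\zeta=\frac1{100W},\qquad n=10^4Wn_0,\qquad J(\xi)=(\xi,0,\dots,0)+\zeta z_0\mathbf 1\in\R^n .
\]
Since $\zeta n=100n_0$, the coordinates of $J(\xi)$ sum to $101n_0z_0$. Let $P$ be the orthogonal projector onto the orthogonal complement of $J(\cL)$, and define
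\[
A=\begin{pmatrix}P&-P\end{pmatrix}.
\]
We order the rows so that the first two correspond to $\xi_{0,1}$ and $\xi_{0,0}$. The null space of $A^T$ is $J(\cL)$.

\begin{lemma}
\label{lem:decode}
Let $\bx\in\Delta_n$ and $\xi\in\cL$ satisfy $\|\bx-J(\xi)\|\le1/(2n)$. Then $\zeta z_0\ge1/(2n)$ and $\xi_{0,1-b}\le z_0/25$.
\end{lemma}

\begin{proof}
The coordinates of $J(\xi)$ sum to at least $1-1/(2\sqrt n)\ge0.9$. Hence $\zeta z_0\ge0.9\zeta/(101n_0)=90/(101n)\ge1/(2n)$. As $\bx\ge0$, every coordinate of $J(\xi)$ is at least $-\zeta z_0$, so every coordinate of $\xi$ is at least $-2\zeta z_0$. Lemma \ref{lem:sound} gives $\xi_{0,1-b}\le4W\zeta z_0=z_0/25$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Evaluating one gate of $f$ per step and copying all other bits turns the computation of $f^T(s)$ into a layered one, with $\cO(|f|)$ bits per state and $\cO(T|f|)$ steps. Take the least sufficiently large $\ell$ for which $w$ and $D$ are at least these two numbers, and pad with constant bits and copying steps. Increasing $\ell$ by one multiplies $M$ by a constant, and $M=w^{h^2}$. Thus
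\[
M=\cO_r\big((T|f|)^{1/r}+|f|^{h^2}\big).
\]
By Corollary \ref{cor:cert}, $n\le M^{2r+C'}$ for an absolute constant $C'$. Choosing $r\ge C'/\alpha$ gives $n\le T^{2+\alpha}|f|^{\cO_\alpha(1)}$.

The construction of $A$ uses only the views, the gates and the number $W$; it does not use $\omega^*$. Listing the cells, identifying equal forms, marking the forbidden cells and computing $P$ are all in $\NC$. The entries of an orthogonal projector lie in $[-1,1]$.

(i) The vector $\bx^\circ=J(\xi^*)/(101n_0)$ lies in $\Delta_n$, and its coordinates are at least $\zeta/(101n_0)=100/(101n)>0.99/n$. We have $A^T\bx^\circ=0$, and $A\by^\circ=0$ for the uniform strategy $\by^\circ$. So $(\bx^\circ,\by^\circ)$ is an equilibrium of value $0$.

(ii) This follows from $AA^T=2P$.

(iii) Let $(\bx,\by)$ be an $n^{-2}$-approximate equilibrium. Then $\|P\bx\|_\infty=\max_j(A^T\bx)_j\le2n^{-2}$. The distance from $\bx$ to $J(\cL)$ is therefore $\|P\bx\|\le2n^{-3/2}\le1/(2n)$. Let $J(\xi)$ be the nearest point. By Lemma \ref{lem:decode} and \eqref{eq:sums}, $\xi_{0,b}-\xi_{0,1-b}\ge2z_0-2z_0/25$. Each coordinate of $\bx$ is within $\zeta z_0$ of the same coordinate of $J(\xi)$. So the probability of the row of $\xi_{0,b}$ exceeds that of the row of $\xi_{0,1-b}$ by at least $(2-2/25-2\zeta)z_0>0$.
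\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We may assume $\delta<1/2$. Suppose that problem (a) can be solved in parallel time $\cO(n^{1/2-\delta})$, and apply Theorem \ref{thm:main} with $\alpha=\delta$. Since $(2+\delta)(1/2-\delta)<1-\delta$, we obtain the first bit of $f^T(s)$ in parallel time $T^{1-\delta}|f|^{\cO(1)}$, with polynomially many processors. The other bits are obtained simultaneously, by relabeling coordinates. This contradicts Hypothesis \ref{hyp}.

The same argument applies to (b) and (c), given $\NC$ reductions with the same bound on $n$. These are constructed in Appendix \ref{app:variants}.
\end{proof}

\section{Concluding Remarks}

We showed that a zero-sum game with $T^{2+\alpha}|f|^{\cO(1)}$ actions can carry $T$ iterations of an arbitrary circuit $f$, in a way that survives inverse-polynomial errors. Under Hypothesis \ref{hyp}, passing from unconstrained to constrained bilinear games therefore costs $n^{1/2\pm o(1)}$ rounds of Linear Algebra at accuracy $n^{-2}$. This remains true when the value is known and there is an almost uniform equilibrium. The reduction is deterministic, so the lower bound extends to randomized or quantum parallel algorithms under the corresponding form of the hypothesis.

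Two questions remain open. First, our bound is tight in $n$ but says nothing about the factor $\log(1/\epsilon)$ when $\epsilon$ is exponentially small. Second, the reduction is nearly quadratic only when $|f|$ is a small power of $T$. It would be interesting to base the same exponent on the weaker assumption that some problem in $\mathsf P$ needs polynomial parallel time.

\appendix

\section{Omitted Proofs}

\subsection{Proof of Lemma \ref{lem:hash}}
\label{app:hash}

Folding a group of symbols by evaluating a polynomial is a standard device; see, e.g., \cite{FRI}. Sharing one budget of failures among all rounds is in the spirit of noisy binary search \cite{FRPU}.

\paragraph{Construction}
Let $K=\tau-2\ell$. There are $w$ registers, each with a content in $\F_q$ and an integer \emph{level}. Initially register $j$ contains $u_j$ and has level $0$. A register is \emph{live} while its level is less than $K$.

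Given $c=(c_1,\dots,c_\tau)$, we perform $\tau$ rounds. In round $t$, the live registers of each level are split, in the order of their indices, into groups of size $g$ and at most one smaller group. For a group with contents $p_0,\dots,p_{e-1}$, let $p(X)=\sum_{k<e}p_kX^k$. The first register of the group receives the content $p(c_t)$ and keeps its level. The other registers keep their contents and are \emph{demoted}: their level increases by one. The hash $H_cu$ lists the contents of the registers that are live after round $\tau$.

The levels and the groups do not depend on $u$ or $c$. After round $t$, each content is an $\F_2$-linear function of $u$ determined by $c_1,\dots,c_t$.

\paragraph{Length of the hash}
For $0\le i<K$, let $n_i$ be the number of registers of level $i$ and let $e_i=\max\{n_i-1,0\}$, with $e_{-1}=0$. In a round, level $i$ retains $\lceil n_i/g\rceil\le1+e_i/g$ registers and demotes at most $e_i$. So the new value of $e_i$ is at most $e_i/g+e_{i-1}$. Hence the potential $\Phi=\sum_{i<K}g^{-i}e_i$ is multiplied by at most $2/g$ in each round. Initially $\Phi<w=2^\tau$, so at the end
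\[
\Phi<(4/g)^\tau=g^{2\ell-\tau}=g^{-K}.
\]
This forces $e_i=0$ for all $i<K$. Thus $H_cu$ has at most $K\le\tau$ symbols, and we pad it with zeros.

\paragraph{Following a non-zero register}
Fix $j$ and define a rooted tree. A node $\nu$ of depth $t$ is labeled by a register, and $f_\nu$ denotes the content of that register after round $t$. The root has depth $0$ and label $j$. A node is a \emph{dead leaf} if its register has level $K$ after round $t$, and otherwise it is a \emph{live leaf} if $t=\tau$. The children of any other node are labeled by the registers of its group in round $t+1$. The tree does not depend on $u$ or $c$. It has at most $g^\tau$ leaves and $2g^\tau$ nodes.

Consider an edge of round $t$ that leads to a demoted register, with group polynomial $p$ and content $p_k$, where $k\ge1$. Attach to this edge the indicator
\[
B=[p(c_t)=0]\,[p_k\ne0].
\]
Let $\Pi_\nu$ be the product of the indicators on the path from the root to $\nu$. All registers of a group have the same level, so the number of factors equals the level of $\nu$. It is exactly $K$ at a dead leaf.

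For every internal node $\nu$ and every $c$, we have pointwise
\begin{equation}
\label{eq:node}
Z_c\,\Pi_\nu\,[f_\nu\ne0]\le\sum_{\nu'\text{ child of }\nu}Z_c\,\Pi_{\nu'}\,[f_{\nu'}\ne0].
\end{equation}
Indeed, if $f_\nu\ne0$ then the group polynomial is non-zero. Either its value is non-zero and the first child accounts for the left side, or it has a root and hence a non-zero coefficient $p_k$ with $k\ge1$.

At a live leaf, $f_\nu$ is a symbol of the hash, so $Z_c[f_\nu\ne0]=0$. At a dead leaf, $Z_c\Pi_\nu[f_\nu\ne0]\le\Pi_\nu$. In this last inequality and in \eqref{eq:node}, the difference of the two sides depends on at most $3K+g$ symbols that are linear in $u$. These are the hash, two symbols for each factor of $\Pi_\nu$, and one group. Each difference is therefore a single term, with a view of size at most $q^{3K+g}\le M^4$. Summing over the tree and over $c$ gives
\begin{equation}
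\label{eq:dead}
\sum_cZ_c\,u_j\preceq\sum_{\nu\text{ dead}}\ \sum_c\Pi_\nu .
\end{equation}

\paragraph{Averaging over the seed}
Fix a dead leaf $\nu$, and write $\Pi_\nu=B_1\cdots B_K$, where $B_i$ belongs to round $t_i$ and $t_1<\dots<t_K$. The factors $B_1,\dots,B_{i-1}$ and the group polynomial of $B_i$ depend only on $u$ and $c_1,\dots,c_{t_i-1}$. A non-zero polynomial of degree less than $g$ has fewer than $g$ roots. Hence, for each choice of $c_1,\dots,c_{t_i-1}$, the function
\[
B_1\cdots B_{i-1}\Big(\frac gq-\frac1q\sum_{c_{t_i}\in\F_q}B_i\Big)
\]
is non-negative. It depends on at most $2K+g$ linear symbols, so it is a single term. Summing these terms gives
\[
\sum_cB_1\cdots B_i\preceq\frac gq\sum_cB_1\cdots B_{i-1},
\qquad\text{and therefore}\qquad
\sum_c\Pi_\nu\preceq M(g/q)^K .
\]
There are at most $g^\tau$ dead leaves, and
\[
g^\tau M(g/q)^K\le g^{2\tau}q^{\tau-K}=L^2q^{2\ell}=L^4 .
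\]
Together with \eqref{eq:dead}, this gives $\sum_cZ_cu_j\preceq L^4$. Multiplying by $u_j$ proves \eqref{eq:hash}, because $u_j^2=u_j$.

In total we used $\cO(\tau LM)\le M^2$ terms. Each is non-negative, is bounded by $M$, and has a view of size at most $2M^4$. So the exponents in the size and the mass are absolute constants.

Finally, the construction has $\tau=\cO(\log M)$ rounds. In each round the groups are found by prefix sums, and the linear maps that give the contents are updated for all seeds in parallel. The tree and its views are built in the same rounds. \qed

\subsection{The Reductions for Theorem \ref{thm:lower}(b) and (c)}
\label{app:variants}

\paragraph{The value of a game}
Let $\cL'=\{\xi\in\cL:\xi_{0,0}=0\}$, and build $P'$ and $A'$ from $J(\cL')$ as in Section \ref{sec:game}. The value of $A'$ is $\min_{\bx\in\Delta_n}\|P'\bx\|_\infty$. If $b=1$, then $\xi^*\in\cL'$ and the value is $0$.

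Let $b=0$ and suppose that the value is at most $n^{-2}$. Then some $\bx\in\Delta_n$ is within $1/(2n)$ of $J(\xi)$ for some $\xi\in\cL'$. Lemma \ref{lem:decode} gives $z_0>0$ and $2z_0=\xi_{0,1}\le z_0/25$, a contradiction. So the value exceeds $n^{-2}$.

Rounding the entries to $\cO(\log n)$ bits changes the value by at most $n^{-3}$. Since $4n^{-3}<n^{-2}$, an $n^{-3}$-approximation of the rounded value determines $b$.

\paragraph{Sparse linear programs}
Consider the following system in the variables $z$: all $\xi_{i,\Gamma}$ are non-negative, those of forbidden cells are zero, $\xi_{0,0}=0$ and $z_0=1$.

For each view, \eqref{eq:table} is a Walsh--Hadamard transform. We express it by the usual butterfly network, with auxiliary variables and $|V_i|\log_2|V_i|$ equations of the form $a'=a_1\pm a_2$. The resulting system has $\cO(n_0\log n_0)$ non-zero coefficients, all $\pm1$. Let $n$ be the larger of this number and $10^4Wn_0$, so that again $n\le M^{2r+\cO(1)}$.

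If $b=1$, then $z_v=(-1)^{v(\omega^*)}$ extends to a solution with all entries in $[-n_0,n_0]$.

Let $b=0$ and suppose that some point satisfies every constraint within $n^{-2}$. Each stage of a butterfly at most doubles the error and adds $n^{-2}$, so its outputs are within $(|V_i|-1)n^{-2}$ of the exact transform. Thus the exact transform $\xi$ of $z$ satisfies the sign and zero constraints within $\eta=n_0n^{-2}\le1/(100W)$. By Lemma \ref{lem:sound},
\[
2z_0=\xi_{0,0}+\xi_{0,1}\le\eta+2W\eta<1,
\]
which contradicts $z_0\ge1-n^{-2}$. \qed

\end{document}
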